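# What Latent Information Gain Measures When a Neural Process Sees One Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive Neural Process chooses simulator runs by Latent Information Gain (LIG), which is justified by an identity for exact posteriors. Its Neural Process, however, is trained on a single simulator and has no population of tasks from which to learn a posterior. We ask what LIG then measures. We show that the objective pushes the encoder toward a constant, so LIG reflects the randomness that training leaves in it. For a last-layer model, we determine what this randomness achieves. The training rule selects the design criterion: early stopping targets E-optimality, a penalty toward the initialization targets A-optimality, and Langevin noise targets D-optimality, the criterion of true information gain. The latent dimension $p$ sets the efficiency. For features of width $d$, the worst-case efficiency is asymptotic to $p/(\sqrt p+\sqrt d)^2$. For $N$ candidate scenarios it is asymptotic to $1/\omega$, where $\omega>1$ solves $\omega-1-\log\omega=2\log(3N)/p$. Both formulas hold uniformly in $p$. A plain warm start can have efficiency zero.

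## 1 Introduction

A surrogate for an expensive stochastic simulator must be learned from few runs. Wu et al. [1] choose these runs with Interactive Neural Process (INP). They fit a Spatiotemporal Neural Process (STNP), add an imagined run to its context, and measure how far the latent distribution moves. This distance is LIG. Their Proposition 1 equates it with expected information gain (EIG). Their Theorem 1 gives error $O(\sigma d/\sqrt k)$ after $k$ greedy queries, in a linear model whose features fill the unit sphere.

Both results assume that the encoder is a posterior. A Neural Process normally learns to approximate one by seeing many functions. INP sees one simulator, and creates its contexts by subsampling one data set. Its experiments also show LIG far ahead of an EIG baseline, although the two are equal in theory. This raises a question: **what does the trained LIG measure, and how good are the designs it produces?**

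We answer it with frozen features, as in the analysis of [1], but with an encoder obtained from the training objective. Our contributions are:

- An identification of LIG as a form of random network distillation. It is governed by weights that have no effect on the model's EIG.
- A guarantee for every bounded candidate set, under which three standard training rules target three different classical criteria.
- The exact leading constant of the worst-case efficiency, for every latent dimension.
- An analysis of the spherical model of [1]. All three rules are asymptotically optimal there, even with one latent coordinate, while a plain warm start explores at most $p+1$ directions.

## 2 Related Work

**Neural Processes.** Neural Processes were introduced in [2]. Young [3] bounds the effect of one extra context point on a conditional Neural Process. Reason et al. [4] show that information-based acquisition scores can disagree under approximate inference. We study single-task training and the designs it produces over many rounds.

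**Uncertainty from Random Weights.** Random network distillation [5, 6] scores novelty by the residual of a random function. Training a network toward a constant is also the basis of Deep SVDD [7]. Anchored ensembles [8, 9], Langevin training [10] and querying by ensemble variance [11] are well established. Closest to us, Zanger et al. [12] show that, at infinite width and on a fixed data set, the distillation error has the same chi-squared law as an ensemble variance. That describes the score at a given input. Active learning maximizes the score over inputs, which favors those whose uncertainty is overestimated. We determine the long-run cost of this bias. To our knowledge, its sharp value was not known for LIG, distillation or ensembles.

**Sequential Optimal Design.** Greedy variance maximization converges to a D-optimal design [13]; see [14] for the classical criteria. Mussmann [15] bounds the risk of myopic learning with an exact posterior. Our potential argument is the standard one from these methods and from matrix multiplicative weights [16, 17]. Carmon et al. [18] show that a rank-one sketch of the matrix exponential suffices when the opponent cannot see the current sketch. In LIG the query is a best response to that sketch, and the rank matters.

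## 3 Methodology

### 3.1 Training on One Simulator

Let $\mathcal S$ contain $n$ runs $(\theta,x_{1:T})$. We use the objective of [1, Eq. 2], with the posterior conditioned on $\mathcal S$ and the prior on a uniformly random subset $\mathcal C$ of size $c$, where $1\le c<n$:

$$\mathbb E_{q(z|\mathcal S)}\sum_{(\theta,x)\in\mathcal S}\log p(x|z,\theta)-\mathbb E_{\mathcal C}\,\mathrm{KL}\big(q(z|\mathcal S)\,\|\,q(z|\mathcal C)\big).\tag{1}$$

With $\hat x$ drawn from the model, the acquisition function is

$$\mathrm{LIG}(\theta)=\mathbb E_{\hat x}\,\mathrm{KL}\big(q(z|\mathcal S\cup\{(\theta,\hat x)\})\,\|\,q(z|\mathcal S)\big).$$

In our *last-layer STNP*, each run has a fixed feature matrix $\Psi\in\mathbb R^{d\times T}$, with one column per time step. A bar denotes an average over a set of runs. Under $q(\cdot|\mathcal C)$, the latent process $z\in\mathbb R^{p\times T}$ has independent unit-variance Gaussian entries with mean

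$$B+W(\bar\Psi_{\mathcal C}-\bar\Psi_{\mathcal S}),\qquad W\in\mathbb R^{p\times d}.$$

This is a linear head on centered, mean-aggregated features. The decoder is arbitrary, and $T=1$ gives an ordinary Neural Process. Write

$$H=\sum_{i\in\mathcal S}(\Psi_i-\bar\Psi_{\mathcal S})(\Psi_i-\bar\Psi_{\mathcal S})^\top .$$

**Proposition 1.**

*(a) Suppose $q(z|\mathcal C)$ is an injective function of the mean of a representation $h$ over $\mathcal C$, and constant functions $h$ are allowed. At every finite maximum of (1), $h$ is constant on $\mathcal S$.*

*(b) In the last-layer STNP, the first term of (1) does not involve $W$. The expected KL term equals $\frac{n-c}{2cn(n-1)}\operatorname{tr}(WHW^\top)$, and*

$$\mathrm{LIG}(\theta)=\frac{\mathbb E_{\hat x}\|W(\Psi(\theta,\hat x)-\bar\Psi_{\mathcal S})\|_F^2}{2(n+1)^2}.\tag{2}$$

The proof is in Appendix A.1. The model's EIG is determined by $q(z|\mathcal S)$ and the decoder, so it does not involve $W$. In contrast, LIG is quadratic in $W$, and $W=0$ is always optimal for (1). Any signal in LIG therefore depends on how $W$ is trained.

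### 3.2 Training Rules

Fix $m>0$ and put $V=mI+H$. Let $G\in\mathbb R^{p\times d}$ be standard Gaussian, drawn afresh in each round. We consider three rules, absorbing the factor in Proposition 1(b) into the training time or penalty.

| Rule | Training | Covariance of a row of $W$ | Associated criterion $J(M)$ |
|---|---|---|---|
| Early stopping | Run $\dot W=-WH$ from $G$ for time $1/(2m)$ | $e^{-H/m}$ | $J_E=\lambda_{\min}(M)$ |
| Anchoring | Minimize $\operatorname{tr}(WHW^\top)+m\lVert W-G\rVert_F^2$ | $m^2V^{-2}$ | $J_A=d/\operatorname{tr}M^{-1}$ |
| Langevin | Run $dW=-WV\,dt+\sqrt2\,d\mathcal B_t$ to stationarity | $V^{-1}$ | $J_D=(\det M)^{1/d}$ |

Here $\mathcal B_t$ is a matrix Brownian motion, and each criterion is zero on singular matrices. The first two rules give $W=Ge^{-H/(2m)}$ and $W=mGV^{-1}$. The third gives the law of $GV^{-1/2}$ from any starting point, so it may be warm-started. In every case the rows of $W$ are independent centered Gaussians.

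### 3.3 Active Learning and Efficiency

As in the theory of [1], we now let the features depend only on $\theta$ and allow repeated queries. A *pool* is a compact set of matrices $\Psi(\theta)$ with $\|\Psi(\theta)\|_F\le1$. Its size $N$ may be infinite.

Start from any one scenario $\Psi_0$. In round $j\ge1$, train $W$ and query a maximizer $\Psi_j$ of (2). Let $U_j$ be $\Psi_j$ minus the mean of the earlier features. Then

$$H_0=0,\qquad H_j=H_{j-1}+\tfrac{j}{j+1}U_jU_j^\top,\qquad V_j=mI+H_j.\tag{3}$$

To interpret the criteria, suppose output $t$ is an unknown intercept plus $(\Psi(\theta)^\top a)_t$, with independent noise of variance $\sigma^2$. Given the design, least squares estimates $a$ with covariance $\sigma^2H_k^{-1}$. Thus $J_A$ governs the mean squared error, $J_E$ the error in the worst direction, and $J_D$ the information gained.

A *design* $\xi$ is a distribution on the pool. Define

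$$M(\xi)=\mathbb E_\xi(\Psi-\mathbb E_\xi\Psi)(\Psi-\mathbb E_\xi\Psi)^\top,\qquad J^*=\max_\xi J(M(\xi)).$$

We assume $J^*>0$. The efficiency after $k$ queries is

$$\mathrm{Eff}_k=J\big(H_k/(k+1)\big)/J^*\in[0,1].$$

All limits in $k$ keep the pool and $p$ fixed. They take $m=m(k)$ constant within a run, with $m\to\infty$ and $m/k\to0$.

### 3.4 Theoretical Analysis

Write $\|\cdot\|$ for the operator norm, and define

$$\kappa_{\rm width}=\frac1d\,\mathbb E\frac{\|G\|_F^2}{\|G\|^2},\qquad \kappa_{\rm size}=\frac1\omega,\qquad\text{where }\omega>1,\quad\omega-1-\log\omega=\frac{2\log(3N)}p .$$

For infinite pools, set $\kappa_{\rm size}=0$. The first constant is the expected stable rank of $G$, divided by $d$.

**Theorem 1.** *Use any of the three rules with its associated criterion, and let $\kappa=\max(\kappa_{\rm width},\kappa_{\rm size})$. For every pool, every $k$ and every $m>0$, with probability at least $1-\delta$,*

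$$J(V_k)\ge\frac m{m+4}\,J^*\Big(\kappa k-\sqrt{2\kappa k\log(1/\delta)}-\log(k+1)\Big)-m\log d .$$

*In particular, $\mathrm{Eff}_k\ge\kappa-o_P(1)$. Moreover,*

$$\kappa_{\rm width}\ge\frac p{(\sqrt p+\sqrt d)^2+1}.$$

LIG is therefore nearly optimal for the associated criterion once $p\gg\min(d,\log N)$. With anchoring, the mean squared error is asymptotically within a factor $1/\kappa$ of that of the best design, whatever the feature map. Neither constant can be improved to leading order.

**Theorem 2.** *For every $\varepsilon>0$ there are $n_0$ and $C$ such that the following hold for every $p\ge1$ and all three rules.*

*(a) For every $d\ge n_0$, some pool of width $d$ has*
$$\limsup_{k\to\infty}\mathbb E\,\mathrm{Eff}_k\le(1+\varepsilon)\frac p{(\sqrt p+\sqrt d)^2}.$$
*If $p\ge C\log d$, this pool can be taken with $T=1$.*

*(b) For every $N\ge n_0$, some pool with at most $N$ scenarios has*
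$$\limsup_{k\to\infty}\mathbb E\,\mathrm{Eff}_k\le(1+\varepsilon)\kappa_{\rm size}.$$

In these pools, many weak scenarios compete with a few strong ones. The most overestimated weak scenario wins almost every round, however much data has been collected.

The sample variance of $p+1$ independent Gaussian linear predictors has the same law, as a function of the centered features, as the score (2) up to scale. Both theorems therefore also apply to querying by the variance of such an ensemble.

Finally, we return to the model of [1, Theorem 1]. There the features are the normalized image of an invertible linear map, so they fill the sphere.

**Proposition 2.** *Let $T=1$ and let the pool be the unit sphere of $\mathbb R^d$.*

*(a) For each of the three rules and every $p\ge1$, $H_k/k\to I/d$ in probability. The root mean squared error given the design is therefore $(1+o_P(1))\,\sigma d/\sqrt k$.*

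*(b) Suppose instead that $W$ is initialized once at $G$, and each round continues the flow $\dot W=-WH$ for a finite time. Then all queries lie in one subspace of dimension at most $p+1$. If $d>p+1$, then $\mathrm{Eff}_k=0$ for all $k$.*

Part (b) does not contradict [1, Theorem 1], which concerns the exact posterior. It shows that the conclusion need not transfer to a trained encoder. The proofs are in Appendices A.2–A.4.

## 4 Examples

The following are calculations in the last-layer model. We ran no experiments.

**LIG against information gain.** Let $d\ge2$, let $P$ project onto the last $d-1$ coordinates, and let $\tau>0$ be small. Consider the four scenarios

$$(\pm\sqrt\tau I,\ 0),\qquad(0,\ \pm P/\sqrt d).$$

A design with weight $w$ on the first pair has $M\preceq w\tau I+(1-w)P/d$, with equality when the signs are balanced. The determinant is maximized at $w=1/(d(1-d\tau))$.

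For balanced designs, $J_E=w\tau$ and $J_A\le dw\tau$. Also $J_A/(dw\tau)\to1$ as $\tau\to0$, when $w$ stays away from $1$. So the design that maximizes information has E- and A-efficiency tending to $1/d$.

On the same pool, early stopping and anchoring have efficiency above $1/8.1$ for $p=1$ and above $1/1.7$ for $p=32$, in every dimension. Trained LIG can thus beat exact information maximization by a factor of order $d$.

**Size of the constant.** The LEAM-US experiment in [1] has $p=32$ and 315 scenarios, which gives $\kappa_{\rm size}>0.44$. This only illustrates the constant, since that experiment learns its features and has a short budget.

**Batches.** Context aggregation gives a batch the score $\|W\sum_i(\Psi(\theta_i)-\bar\Psi_{\mathcal S})\|_F^2$, up to a factor fixed by the batch size. By the triangle inequality, repeating the best single scenario maximizes it. In this model, batch LIG does not penalize redundancy.

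## 5 Conclusion

When a Neural Process is trained on one simulator, its objective does not determine LIG. In the last-layer model, the training rule decides which criterion LIG pursues, and the latent dimension decides its worst-case efficiency.

Our efficiency results assume frozen features, a centered linear head and a fixed latent variance. The examples for Theorem 2(b), and for small $p$ in Theorem 2(a), use sequences of length proportional to $d$. Sharp constants for $T=1$ in those cases remain open, as does the effect of feature learning.

## Appendix A: Theoretical Analysis

Put $\Lambda=(\sqrt p+\sqrt d)^2$. We use three standard facts.

- An $L$-Lipschitz function of $G$ has variance at most $L^2$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/(2L^2)}$.
- $\mathbb E\|G\|\le\sqrt\Lambda$ [19]. Hence $\mathbb E\|G\|^2\le\Lambda+1$.
- $\|G\|^2/\Lambda\to1$ in probability when $d\to\infty$ and $p/d$ has a positive finite limit [20].

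### A.1 The Trained Encoder

*Proof of Proposition 1.* (a) Replace $h$ by the constant equal to its mean over $\mathcal S$. This preserves the first term of (1) and makes the KL term zero. A maximizer therefore has zero KL for every $\mathcal C$. By injectivity, all subsets of size $c$ have the same mean. Comparing subsets that differ in one element shows that $h$ is constant on $\mathcal S$.

(b) The mean of $q(z|\mathcal S)$ is $B$, and the KL divergence is $\frac12\|W(\bar\Psi_{\mathcal C}-\bar\Psi_{\mathcal S})\|_F^2$. Sampling without replacement gives

$$\mathbb E(\bar\Psi_{\mathcal C}-\bar\Psi_{\mathcal S})(\bar\Psi_{\mathcal C}-\bar\Psi_{\mathcal S})^\top=\frac{n-c}{cn(n-1)}H.$$

Adding one run moves the feature mean by $(\Psi-\bar\Psi_{\mathcal S})/(n+1)$, which gives (2). ∎

### A.2 The Efficiency Guarantee

The first lemma bounds the selection bias in one round.

**Lemma 1.** *Let $X\succ0$, and let $\{M_\theta\}$ be a compact family of at most $N$ positive semidefinite matrices. Put $v(\theta)=\operatorname{tr}(XM_\theta)$. If $\hat\theta$ maximizes $\operatorname{tr}(GX^{1/2}M_\theta X^{1/2}G^\top)$, then $\mathbb E\,v(\hat\theta)\ge\kappa\max_\theta v(\theta)$.*

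The second converts this into progress. Define the potentials

$$F_E(V)=-m\log\operatorname{tr}e^{-V/m},\qquad F_A=J_A,\qquad F_D=J_D.$$

Each satisfies $F\le J$ and $F(mI)\ge-m\log d$. Their gradients are

$$\frac{e^{-V/m}}{\operatorname{tr}e^{-V/m}},\qquad\frac{d\,V^{-2}}{(\operatorname{tr}V^{-1})^2},\qquad\frac{J_D(V)}d\,V^{-1}.$$

Each gradient is a positive multiple of the row covariance of $W$ under the corresponding rule.

**Lemma 2.** *Let $V\succeq mI$, $M\succeq0$ and $0\preceq\Delta\preceq4I$. For each criterion,*

$$\operatorname{tr}(\nabla F(V)M)\ge J(M),\qquad F(V+\Delta)-F(V)\ge\frac m{m+4}\operatorname{tr}(\nabla F(V)\Delta).$$

*Proof of Theorem 1.* Condition on the history before round $j$. Let $U_\theta=\Psi(\theta)-\bar\Psi_{\mathcal S}$ and $v(\theta)=\operatorname{tr}(\nabla F(V_{j-1})U_\theta U_\theta^\top)$. Every design satisfies $\mathbb E_\xi U_\theta U_\theta^\top\succeq M(\xi)$. Averaging over an optimal design and using Lemma 2 gives $\max v\ge J^*$.

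Let $\rho_j=v(\theta_j)/\max v\in[0,1]$, where $\theta_j$ is the query. By Lemma 1, its conditional mean is at least $\kappa$. Since $\|U_j\|_F\le2$, Lemma 2 and (3) give

$$J(V_k)+m\log d\ \ge\ F(V_k)-F(V_0)\ \ge\ \frac{mJ^*}{m+4}\sum_{j=1}^k\frac j{j+1}\rho_j.\tag{4}$$

The last sum is at least $\sum_j\rho_j-\log(k+1)$. For $t>0$, convexity gives

$$\mathbb E[e^{-t\rho_j}\mid\text{history}]\le1-\kappa(1-e^{-t})\le e^{-\kappa(t-t^2/2)}.$$

Hence $\Pr(\sum_j\rho_j\le\kappa k-s)\le e^{-s^2/(2\kappa k)}$, which proves the main bound. The claim on $\mathrm{Eff}_k$ follows because $J$ is homogeneous and uniformly continuous on bounded sets of positive semidefinite matrices.

Finally, $G/\|G\|_F$ is independent of $\|G\|_F$, so

$$\mathbb E\frac{\|G\|^2}{\|G\|_F^2}=\frac{\mathbb E\|G\|^2}{pd}\le\frac{\Lambda+1}{pd}.$$

Jensen's inequality gives $\kappa_{\rm width}\ge p/(\Lambda+1)$. ∎

*Proof of Lemma 1.* We may assume $\max v>0$ and discard candidates with $v(\theta)=0$. Define

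$$R_\theta=\frac{X^{1/2}M_\theta X^{1/2}}{v(\theta)},\qquad Z_\theta=\operatorname{tr}(GR_\theta G^\top),\qquad Z=\sup_\theta Z_\theta .$$

Each $R_\theta$ is positive semidefinite with trace one. Let $\theta^*$ maximize $v$. Since $v(\hat\theta)Z_{\hat\theta}\ge v(\theta^*)Z_{\theta^*}$, it suffices to show $\mathbb E[Z_{\theta^*}/Z]\ge\kappa$.

For the width bound, use $Z\le\|G\|^2$. Rotation invariance gives $\mathbb E[G^\top G/\|G\|^2]=\kappa_{\rm width}I$. Taking the trace against $R_{\theta^*}$ proves the claim.

For the size bound, each $Z_\theta$ is a convex combination of $\chi^2_p$ variables. Therefore $\mathbb EZ_\theta=p$, $\mathbb EZ_\theta^2\le3p^2$, and

$$\mathbb Ee^{tZ}\le N(1-2t)^{-p/2}\qquad(0<t<1/2).$$

Let $Q$ have density $Z_{\theta^*}/p$ with respect to the Gaussian law $\mathbb P$. By Jensen's inequality, $\mathrm{KL}(Q\|\mathbb P)\le\log(\mathbb EZ_{\theta^*}^2/p^2)\le\log3$. The Donsker–Varadhan inequality, used for selection bias in [21], gives

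$$t\,\mathbb E_QZ\le\mathrm{KL}(Q\|\mathbb P)+\log\mathbb Ee^{tZ}\le\log(3N)-\tfrac p2\log(1-2t).$$

Taking $1-2t=1/\omega$ yields $\mathbb E_QZ\le p\omega$. Thus $\mathbb E[Z_{\theta^*}/Z]=p\,\mathbb E_Q[1/Z]\ge1/\omega$. ∎

*Proof of Lemma 2.* The first inequality is trivial for singular $M$. Otherwise it holds for E because the gradient has trace one. For A it is the Cauchy–Schwarz inequality $(\operatorname{tr}V^{-1})^2\le\operatorname{tr}(V^{-2}M)\operatorname{tr}M^{-1}$. For D it is the AM–GM inequality for the eigenvalues of $V^{-1/2}MV^{-1/2}$.

For the second, put $\alpha=m/(m+4)$ and $R=V^{-1/2}\Delta V^{-1/2}$. The eigenvalues of $R$ and of $\Delta/m$ lie in $[0,4/m]$. On that interval,

$$e^{-x}\le(1+x)^{-1}\le1-\alpha x,\qquad\log(1+x)\ge\alpha x.$$

- For E, the Golden–Thompson inequality gives $\operatorname{tr}e^{-(V+\Delta)/m}\le\operatorname{tr}[e^{-V/m}(I-\alpha\Delta/m)]$. Apply $-\log(1-y)\ge y$.
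- For A, $(I+R)^{-1}\preceq I-\alpha R$ gives $\operatorname{tr}(V+\Delta)^{-1}\le\operatorname{tr}V^{-1}-\alpha\operatorname{tr}(V^{-2}\Delta)$. Apply $1/(s-y)\ge1/s+y/s^2$.
- For D, $\det(I+R)^{1/d}\ge1+d^{-1}\log\det(I+R)\ge1+\alpha\operatorname{tr}R/d$. ∎

### A.3 Sharpness

Let $X_j$ be $\nabla F(V_{j-1})$ normalized to trace one. Rescaling $W$ does not change the query, so we may replace it by $Y=GX_j^{1/2}$. Lemma 2 gives $\operatorname{tr}\nabla F\ge J(I)=1$. Summing the increments as in (4), we obtain on every run

$$\frac1k\sum_{j=1}^k\operatorname{tr}(X_jU_jU_j^\top)\le J\big(H_k/(k+1)\big)+o(1),\tag{5}$$

where the $o(1)$ is deterministic.

**Lemma 3.** *Let $X\succeq0$ have trace one, and put $Y=GX^{1/2}$. Then $\mathbb E[\|Y\|^2/\|G\|^2]\ge1/d$. Moreover, for each $\zeta\in(0,1)$ there is $c_\zeta>0$ such that, for all sufficiently large $p$ and $d$, uniformly in $X$,*

$$\|Y\|^2\ge(1-\zeta)\Lambda/d\quad\text{and}\quad\|G\|^2\le(1+\zeta)\Lambda$$

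*with probability at least $1-e^{-c_\zeta p}$.*

*Proof of Theorem 2.* Fix $\gamma\in(0,1/2)$, small in terms of $\varepsilon$. Each pool below has *weak* scenarios of norm $r$ and *strong* scenarios of norm $1$. If the prescribed $r$ is at least $1$, the claimed bound is at least $1$ and holds trivially. So assume $r<1$.

In each pool, the uniform design on the strong scenarios has $M=I/d$, so $J^*\ge1/d$. Also $J(M)\le\operatorname{tr}M/d$ and $\operatorname{tr}H_k\le\sum_{j=0}^k\|\Psi_j\|_F^2$. Let $f$ be the expected fraction of strong queries, and put $s=r^2(1-f)+f$. Then

$$\mathbb E\,\mathrm{Eff}_k\le d\,\mathbb EJ\big(H_k/(k+1)\big)\le s+o(1)\le r^2+f+o(1).\tag{6}$$

**Step 1: part (a) for $p\ge C\log d$.** Take $T=1$. The strong scenarios are $\pm e_1,\dots,\pm e_d$. The weak scenarios form the sphere of radius $r$, where $r^2=(1+\gamma)p/\Lambda$.

Put $\zeta=\gamma^2/16$ and condition on the history before round $j$. For $C$ and $d$ large, with probability at least $1-d^{-2}$, the two bounds of Lemma 3 hold together with

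$$\|YU\|^2\le(1+\zeta)\,p\,U^\top X_jU\qquad\text{for all }2d\text{ vectors }U=\pm e_i-\bar\Psi_{\mathcal S}.$$

The last assertion is a union bound over $\chi^2_p$ tails.

The weak scenarios are symmetric, so the winning score satisfies $\|YU_j\|^2\ge r^2\|Y\|^2$. We also have $\|YU_j\|^2\le\|G\|^2\,U_j^\top X_jU_j$. On the event above, it follows that

$$d\,U_j^\top X_jU_j\ge\begin{cases}(1-2\zeta)r^2&\text{for a weak query},\\(1-2\zeta)(1+\gamma)&\text{for a strong query}.\end{cases}$$

Take expectations, average over $j$, and apply (5) and (6):

$$(1-2\zeta)(s+\gamma f)-2d^{-2}\le s+o(1).$$

Since $s\le r^2+f$, this gives

$$\tfrac34\gamma f\le\tfrac18\gamma^2r^2+2d^{-2}+o(1).$$

As $r^2\ge1/(4d)$, we get $f\le\gamma r^2+o(1)$ for large $d$. By (6), the limiting efficiency is at most $(1+\gamma)^2p/\Lambda$.

**Step 2: pools with two time blocks.** Let the weak scenarios be $(K,0)$, with $K$ in a symmetric compact set $\mathcal K$. Let the strong scenarios be $(0,\pm I/\sqrt d)$. Write the current feature mean as $(\bar K,\beta I/\sqrt d)$.

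The strong scores are $\|Y\bar K\|_F^2+(1\mp\beta)^2\|Y\|_F^2/d$. When $\beta\ne0$, a strong query therefore has sign opposite to $\beta$. The signed count of strong runs stays in $\{-1,0,1\}$, so $|\beta|\le1/j$ in round $j$.

The scores of $(K,0)$ and $(-K,0)$ average to $\|YK\|_F^2+\|Y\bar K\|_F^2+\beta^2\|Y\|_F^2/d$. Hence a strong query is possible only if

$$(1+2/j)\,\|Y\|_F^2\ge d\max_{K\in\mathcal K}\|YK\|_F^2.\tag{7}$$

**Step 3: part (a) for $p<C\log d$.** Let $\mathcal K$ be the sphere of radius $r$ in $\mathbb R^d$, with $r^2=(1+\gamma)p/d$. Since $\|Y\|_F^2\le p\|Y\|^2$, condition (7) fails for $j>2/\gamma$. The limiting efficiency is at most $r^2$, which is at most $(1+\gamma)^2p/\Lambda$ for large $d$.

**Step 4: part (b).** Take $d=\lfloor N/2\rfloor-1$ and

$$\mathcal K=\{\pm re_ie_i^\top:i\le d\},\qquad r^2=(1-\gamma)^{-5}/\omega .$$

The pool has $2d+2\le N$ scenarios. Every $H_j$ is diagonal, so $X_j=\operatorname{diag}(x_1,\dots,x_d)$ with $\sum_ix_i=1$. Condition (7) becomes

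$$1+\frac2j\ge r^2D,\qquad D=\frac{d\max_ix_i\chi_i}{\sum_ix_i\chi_i},$$

where the $\chi_i$ are independent $\chi_p^2$ variables.

Put $L=\log d$ and $g(v)=v-1-\log v$. Since $g(v)\ge v/2-1$, we have $\omega=O(L)$. We claim that, uniformly in $p$ and the $x_i$,

$$\Pr\big(D<(1-\gamma)^4\omega\big)=O_\gamma(L^{-2}).\tag{8}$$

Suppose first that some $x_i\ge L^8/d$. Markov's inequality gives $\Pr(\sum_lx_l\chi_l>pL^2)\le L^{-2}$. The Chernoff bound gives $\Pr(\chi_i<pL^{-4})\le(eL^{-4})^{p/2}\le\sqrt e\,L^{-2}$. Outside these events, $D\ge L^2\ge\omega$.

Suppose now that all $x_i<L^8/d$. The indices with $x_i\ge(1-\gamma)/d$ carry mass at least $\gamma$, so there are at least $\gamma d/L^8$ of them. We show that one of them has a large $\chi_i$.

Put $v=\max\{1,(1-\gamma)\omega\}$. On $[1,\infty)$ the function $g$ is convex and increasing, and $g(1)=0$, so $g(v)\le(1-\gamma)g(\omega)$. At any $y\le p$, the ratio of the densities of $\chi_i/v$ and $\chi_i$ is

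$$v^{p/2}e^{-(v-1)y/2}\ge e^{-pg(v)/2}\ge(3N)^{-(1-\gamma)}.$$

Integrating over $y\in[(1-\gamma)p,\,p]$ gives

$$\Pr\big(\chi_i\ge(1-\gamma)^2p\omega\big)\ge b_\gamma(3N)^{-(1-\gamma)},\qquad b_\gamma=\inf_{p\ge1}\Pr\big((1-\gamma)p\le\chi^2_p\le p\big).$$

Here $b_\gamma>0$, because these probabilities are positive and tend to $1/2$. The chance that none of our indices reaches this level is at most

$$\exp\big(-b_\gamma\gamma dL^{-8}(3N)^{-(1-\gamma)}\big)=O_\gamma(L^{-2}).$$

By Chebyshev's inequality, $\sum_ix_i\chi_i\le p/(1-\gamma)$ except with probability $2L^8/(\gamma^2d)$. Together these bounds prove (8).

When $D\ge(1-\gamma)^4\omega$, we have $r^2D\ge1/(1-\gamma)$, so (7) fails for large $j$. Thus $\limsup_kf=O_\gamma(L^{-2})$, which is at most $\gamma/\omega$ for large $N$. By (6), the limiting efficiency is at most $((1-\gamma)^{-5}+\gamma)/\omega$. Choosing $\gamma$ small proves both parts. ∎

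*Proof of Lemma 3.* We have $\|Y\|^2=\lambda_{\max}(GXG^\top)$. Both $\mathbb E\|Y\|^2$ and $\mathbb E[\|Y\|^2/\|G\|^2]$ are therefore convex in $X$, and both are invariant under orthogonal conjugation of $X$. Averaging over conjugations shows that they are minimized at $X=I/d$. This proves the first claim and gives $\mu^2:=\mathbb E\|Y\|^2\ge\mathbb E\|G\|^2/d$.

Next, $\mathbb E\|G\|^2\ge(1-o(1))\Lambda$ as $p,d\to\infty$. Along subsequences where $p/d$ has a positive finite limit, this follows from [20]. When $p/d$ tends to $0$ or $\infty$, it follows from $\mathbb E\|G\|^2\ge\max(p,d)$.

Applying $Y$ to a top eigenvector of $X$ gives $\mu^2\ge p\|X\|$. So $\|Y\|$ is $(\mu/\sqrt p)$-Lipschitz in $G$, and its mean is at least $\mu\sqrt{1-1/p}$. Gaussian concentration for $\|Y\|$ and $\|G\|$ finishes the proof. ∎

### A.4 The Spherical Model

*Proof of Proposition 2.* (a) By symmetry of the sphere, $\|YU_j\|\ge\|Y\|$. Hence $U_j^\top X_jU_j\ge\|Y\|^2/\|G\|^2$, whose conditional mean is at least $1/d$ by Lemma 3.

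Put $M_k=H_k/(k+1)$. Inequality (5) gives $\liminf_k\mathbb EJ(M_k)\ge1/d$. On the compact set $\{M\succeq0:\operatorname{tr}M\le1\}$, each criterion is continuous and attains its maximum $1/d$ only at $I/d$. Therefore $M_k\to I/d$ in probability, and $\sigma^2\operatorname{tr}H_k^{-1}=(1+o_P(1))\sigma^2d^2/k$.

(b) Let $\mathcal L$ be the span of $\Psi_0$ and the rows of $G$. Suppose inductively that all features so far and all rows of $W$ lie in $\mathcal L$, and that $W\ne0$. The range of $H$ lies in $\mathcal L$, so training, which maps $W$ to $We^{-tH}$, preserves these properties.

The next query $\Psi$ maximizes $\|W(\Psi-\bar\Psi_{\mathcal S})\|^2$ on the sphere, and the maximum is positive. The vector $W^\top W(\Psi-\bar\Psi_{\mathcal S})$ is then nonzero and lies in $\mathcal L$. By the Lagrange condition it is parallel to $\Psi$, so $\Psi\in\mathcal L$. This completes the induction. Since $\dim\mathcal L\le p+1$, every $H_k$ is singular when $d>p+1$. ∎
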